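\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Gauss-Newton method repels spurious local minima of variational problems with neural network discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network discretization turns a convex variational problem into a nonconvex one, whose local minimizers can be far from the solution of the PDE. The Gauss-Newton method is among the most accurate training algorithms for such problems. Its convergence theory, however, needs either a starting point near a good minimizer or control of the Jacobian along the whole trajectory.

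In this paper, we estimate the error of its limits with neither assumption. We consider $\tanh$ networks of any depth, with a weight decay $\lambda$ whose center is randomly perturbed in the first layer. That layer needs only $C\log^{d+2}(1/\lambda)$ neurons. With overwhelming probability, every stationary point with bounded weights that is stable for the Gauss-Newton iteration is close to the solution or, for deep networks, close to a constant. For analytic data the distance is bounded by a power of $\lambda$. Hence, from almost every starting point, the method can converge to any other local minimizer with bounded weights only if its step lengths collapse. We also construct problems where a spurious minimizer attracts gradient descent and Newton's method, while the Gauss-Newton method is repelled by it and converges rapidly to the global minimizer.
\end{abstract}

\section{Introduction}

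Neural networks are now widely used as trial functions for differential equations, notably in the deep Ritz method \cite{EYu} and in physics-informed neural networks \cite{Raissi}. The accuracy that is reached depends strongly on the training algorithm. Gauss-Newton methods often gain several orders of magnitude over gradient-based methods \cite{HHJ,MZ}.

Hao, Hong and Jin \cite{HHJ} formulated the method for the Ritz energy $L(\theta)$ of a network with parameters $\theta$. They split the Hessian as $\bJ+\bQ$, where $\bJ$ is the Gauss-Newton matrix. Their analysis starts from the observation that $\bQ$ is small when the error is small, and it concerns iterations started near the best network. This leaves open the question that matters in a computation: \emph{when the iteration converges, does its limit solve the PDE?} The energy has spurious local minimizers, in which many neurons gather at a few points and imitate a narrow network \cite{FA}.

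Three lines of work bear on this question.
\begin{itemize}
\item \textbf{Convergence under a nondegenerate Jacobian.} Such results are proved in \cite{Cayci,ZWY}, and for deep $\tanh$ networks in \cite{GT}. The iterates are confined to a region where the smallest singular value is controlled.
\item \textbf{Overparameterization.} Global convergence from a random initialization is known for finitely many data points \cite{Cai,Arbel}. For the continuous residual of a linear PDE it was recently proved with one hidden layer, by sending first the width and then the number of steps to infinity \cite{RSS}. These results do not apply after an arbitrary warm-up stage.
\item \textbf{Dynamical stability.} Descent methods avoid strict saddles from almost every starting point \cite{Lee,MB}, and stability restricts the minimizers that gradient descent can reach \cite{MMS}. The local Gauss-Newton rate is a product of residual and curvature \cite{RW}. Bock \cite{Bock} observed that full Gauss-Newton steps are repelled by minimizers at which this product exceeds one. His observation is the closest precursor of this paper. It gives no error bound, since the curvature in the direction of a large residual may vanish.
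\end{itemize}

We prove a converse of the observation in \cite{HHJ}: \emph{at a stationary point, if $\bQ$ is not enormous relative to the regularized Gauss-Newton matrix, then the error is small.} We add a weight decay $\lambda$, which may be exponentially small in a power of the width. We shift its center in the first layer by random offsets of size $\rho$, which may be an inverse power of the width.

The consequence for the algorithm is as follows. Suppose that the data are analytic and that the iteration converges to a local minimizer with bounded weights, with step lengths eventually at least $\eta$. Then, for almost every starting point,
\begin{equation}\label{informal}
\|u-v\|_{H^1(\Omega)}\le C\,\delta^{\,c/\log(2/(\rho\eta))}.
\end{equation}
Here $u$ is the limit, $v$ is the solution, and $\delta$ is at most $\lambda$ times the product of the first two widths. For deep networks there is one alternative: $u$ may be equally close to a constant. Theorems~\ref{thm:main} and~\ref{thm:conv} give the precise statements. They assume no semiregularity, no lower bound on singular values, and no closeness to the initialization. Thus the step length accepted by a line search gives an a posteriori bound on the error.

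The reason is geometric. To sit at a spurious minimizer, the neurons must be compressed from their offsets into a set of tiny volume. This requires a large curvature of the energy at many neurons. But $\bJ$ has low numerical rank and does not see most of this curvature, so the Gauss-Newton step overshoots.

Section~\ref{sec:setup} describes the problem and the networks, and Section~\ref{sec:GN} the method. Section~\ref{sec:zeros} studies the zeros of the gradient. The main theorems are proved in Section~\ref{sec:conv}. Section~\ref{sec:ex} shows by examples that both attracting global minimizers and repelling spurious minimizers occur. Section~\ref{sec:concl} concludes, and the Appendix collects facts about analytic functions.

\section{Problem setup}\label{sec:setup}

Let $\Omega\subset X=[-1,1]^d$ be a Lipschitz domain and $f\in L^2(\Omega)$. As in \cite{HHJ}, we consider
\begin{equation}\label{pde}
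-\Delta v+v=f\ \text{ in }\Omega,\qquad \partial_n v=0\ \text{ on }\partial\Omega .
\end{equation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $H^1(\Omega)$. The energy is
\[
\mathcal J(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2+\tfrac12u^2-fu\Big)dx=\mathcal J(v)+\tfrac12\|u-v\|^2 .
\]

Let $\sigma=\tanh$. A network with $T$ hidden layers is given by
\[
h_1=\sigma(W_1x+b_1),\qquad h_\ell=\sigma\big(\alpha_\ell(W_\ell h_{\ell-1}+b_\ell)\big)\quad(2\le\ell\le T),
\]
and $u(x,\theta)=\alpha_{T+1}(W_{T+1}h_T+b_{T+1})$. The vector $\theta$ collects all weights and biases. Let $n$ be the width of the first layer and $q$ the number of rows of $W_2$, so that $q=1$ if $T=1$. The scale factors $\alpha_\ell>0$ are arbitrary, except that $\alpha:=\alpha_2\in[1/n,1]$. This includes the unscaled networks of \cite{HHJ} and the mean-field scaling $\alpha=1/n$.

Put $p=d+1$ and $\phi_w(x)=\sigma(w\cdot(x,1))$ for $w\in\R^p$. Let $w_i\in\R^p$ be the rows of $(W_1,b_1)$ and $a_i\in\R^q$ the columns of $W_2$. Then
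\[
u=F(y),\qquad y=\alpha\sum_{i=1}^na_i\phi_{w_i},
\]
where $F:\R^q\to\R$ depends on the remaining parameters. Fix $R\ge\max(1,\|f\|_{L^2})$ and put $K=[-R,R]^p$.

\begin{definition}[Bounded weights]
For $T=1$, we write $\theta\in\Theta_R$ if at least half of the $w_i$ lie in $K$. The outer weights are unrestricted. For $T\ge2$, we write $\theta\in\Theta_R$ if all $w_i$ lie in $K$ and every row of $\alpha_\ell(W_\ell,b_\ell)$, $\ell\ge2$, has $\ell^1$ norm at most $R$.
\end{definition}

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\Omega$, $T$ and $R$. They do not depend on any width. We write $\|h\|_E=\sup_E|h|$. We fix a product $U\subset\mathbb C^p$ of closed Bernstein ellipses around $K$ on which $\sum_k|\operatorname{Im}w_k|\le1$. The map $w\mapsto\phi_w\in C^1(X)$ is holomorphic near $U$.

\begin{lemma}\label{lem:upper}
Let $\theta\in\Theta_R$ and $\chi\in C^1(X)^q$. Then
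\[
\sum_{j=1}^q\|\partial_jF(y)\|_{C^1(X)}\le C,\qquad
\|D^2F(y)[\chi,\chi]\|_{C^1(X)}\le C\max_j\|\chi_j\|_{C^1(X)}^2 .
\]
If $T\ge2$, then $u$ and all $y_j$ are holomorphic and bounded by $C$ on a complex neighborhood of $X$ that depends only on $d$, $T$ and $R$.
\end{lemma}

\begin{proof}
For $T=1$ we have $F(y)=y+\alpha b_2$. Let $T\ge2$. By induction over the layers, every argument of $\sigma$ has norm at most $C$ in $C^1(X)$. Its imaginary part is at most $C|\operatorname{Im}x|$ as long as this quantity is at most $1$. This gives the last assertion.

The function $\partial_jF(y)$ is a sum over the paths from unit $j$ to the output. Each term is a product of scaled weights and factors $\sigma'$. The absolute values of the weight products, summed over all $j$ and all paths, total at most $R^{T-1}$. Since $C^1(X)$ is a Banach algebra, the first bound follows. The second follows from the chain rule and the bound on the rows, one layer at a time.
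\end{proof}

\section{Gauss-Newton method for the regularized variational problem}\label{sec:GN}

Let $L(\theta)=\mathcal J(u(\cdot,\theta))$ and $r=v-u$. The Hessian of $L$ is $\bJ+\bQ$, where
\[
\Xi^T\bJ\,\Xi=\|D_\theta u[\Xi]\|^2,\qquad \Xi^T\bQ\,\Xi=-\ip{r}{D^2_\theta u[\Xi,\Xi]} .
\]
Let $0<\rho\le1$. Draw the \emph{offsets} $z_1,\dots,z_n$ independently and uniformly from $[-\rho,\rho]^p$. Let $\zeta$ be the parameter vector with $w_i=z_i$ and all other entries zero. We minimize
\[
L_\lambda(\theta)=L(\theta)+\frac\lambda2|\theta-\zeta|^2
\]
by the iteration
\begin{equation}\label{iter}
\theta_{k+1}=G_{\eta_k}(\theta_k),\qquad G_\eta(\theta)=\theta-\eta\,(\bJ(\theta)+\lambda I)^{-1}\nabla L_\lambda(\theta).
\end{equation}
This is Bakushinskii's regularized Gauss-Newton step \cite{Bak} with a fixed $\lambda$. Where $\bJ$ is invertible, $G_1$ tends to the step of \cite{HHJ} as $\lambda\to0$. The starting point $\theta_0$ need not be related to $\zeta$.

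At a zero $\theta$ of $\nabla L_\lambda$ we have $DG_1=-(\bJ+\lambda I)^{-1}\bQ$.

\begin{definition}[Convergence factor]
For a zero $\theta$ of $\nabla L_\lambda$, let
\[
\kappa(\theta)=\max_{\Xi\ne0}\frac{|\Xi^T\bQ\,\Xi|}{\Xi^T(\bJ+\lambda I)\Xi}
\]
be the spectral radius of $DG_1(\theta)$. The zero is \emph{stable} for the step length $\eta\in(0,1]$ if $DG_\eta(\theta)$ has spectral radius at most $1$. In that case $\kappa(\theta)\le2/\eta$.
\end{definition}

The experiments in \cite{HHJ} use backtracking. By this we mean that $\eta_k$ is the first of $\bar\eta,\bar\eta/2,\bar\eta/4,\dots$ for which
\[
L_\lambda(\theta_{k+1})\le L_\lambda(\theta_k)+\tfrac14\nabla L_\lambda(\theta_k)\cdot(\theta_{k+1}-\theta_k).
\]

\begin{lemma}\label{lem:conv}
With backtracking, \eqref{iter} converges to a zero of $\nabla L_\lambda$ from every $\theta_0$, and $\liminf_k\eta_k>0$.
\end{lemma}

\begin{proof}
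The iterates stay in a compact sublevel set. There the eigenvalues of $\bJ+\lambda I$ lie in a compact subset of $(0,\infty)$. By Taylor's formula the $\eta_k$ are bounded below. Hence $\nabla L_\lambda(\theta_k)\to0$, and for some $c'>0$
\[
L_\lambda(\theta_k)-L_\lambda(\theta_{k+1})\ge c'\,|\nabla L_\lambda(\theta_k)|\,|\theta_{k+1}-\theta_k| .
\]
Moreover, the left side vanishes only if $\theta_{k+1}=\theta_k$. For a real analytic function, a bounded sequence with these last two properties converges \cite[Theorem 3.2]{AMA}.
\end{proof}

In Sections~\ref{sec:zeros} and~\ref{sec:conv} we assume
\begin{equation}\label{width}
\delta:=\frac{q\lambda}{\alpha}\le\frac12,\qquad n\ge C_0\log^{d+2}(1/\lambda),
\end{equation}
where $C_0=C_0(\Omega,T,R)$ is sufficiently large. The estimates are expressed through
\begin{equation}\label{N}
N(\theta)=\frac{\log(1/\delta)}{\log\big((2+\kappa(\theta))/\rho\big)} .
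\end{equation}

\section{Stable zeros of $\nabla L_\lambda(\theta)=0$}\label{sec:zeros}

Throughout this section $\theta\in\Theta_R$ is a zero of $\nabla L_\lambda$. Put $\tau=\lambda/\alpha$, so that $\tau\ge\lambda$. Define
\[
\Lambda_j(\chi)=\ip{r}{\partial_jF(y)\chi},\qquad g_j(w)=\Lambda_j(\phi_w),\qquad
\Gamma=\frac1{2\tau^2}\sum_{j=1}^qg_j^2 ,
\]
and $g=(g_1,\dots,g_q)$. The first lemma shows that the single scalar function $\Gamma$ governs the positions of all first-layer neurons, whatever the size of the other layers.

\begin{lemma}\label{lem:stat}
Let $s=8R\sqrt\delta/q$.
\begin{enumerate}
\item[(a)] For every $i$, $a_i=g(w_i)/\tau$ and $z_i=w_i-\nabla\Gamma(w_i)$.
\item[(b)] If $T=1$, then $\|r\|^2\le\ip rv$.
\item[(c)] $\sum_j\|\Lambda_j\|\le C$ in the dual norm of $H^1(\Omega)$, and $\|g_j\|_U+\|\nabla g_j\|_U\le C\|\Lambda_j\|$. In particular, $\|\Gamma\|_U$ and $\|g_j/s\|_U$ are at most $C_1\lambda^{-2}$ for a constant $C_1\ge1$.
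\item[(d)] For each $j$, we have $|g_j(w_i)|\le s$ for all but at most $n/8$ indices $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stationarity in $a_i$ and $w_i$ reads
\[
\lambda a_i=\alpha g(w_i),\qquad \lambda(w_i-z_i)=\alpha Dg(w_i)^Ta_i .
\]
This gives (a). If $T=1$, then $u$ is linear in $(a,b_2)$, so $\ip ru=\lambda(|a|^2+b_2^2)\ge0$. This gives (b), and also $\|r\|\le\|v\|\le R$. If $T\ge2$, then $\|r\|\le C$ by Lemma~\ref{lem:upper}. Now (c) follows from Lemma~\ref{lem:upper} and $s\ge\tau\ge\lambda$.

For (d), first let $T\ge2$. Then $\sum_i|a_{ij}|\le R/\alpha\le Rn$. So all but $n/8$ indices satisfy $|g_j(w_i)|=\tau|a_{ij}|\le8R\tau\le s$. If $T=1$, then $\lambda|a|^2\le\ip{v-u}{u}\le R^2/4$. So all but $n/8$ indices satisfy $a_i^2\le2R^2/(\lambda n)\le2R^2/\tau$. For these, $|g(w_i)|\le R\sqrt{2\tau}\le s$.
\end{proof}

Next, a bound on $\kappa$ limits the curvature of $\Gamma$ at most neurons.

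\begin{lemma}\label{lem:stiff}
Suppose that $\kappa(\theta)\le M$, where $1\le M\le1/\lambda$. Then $\|\nabla^2\Gamma(w_i)\|\le6M^2$ for all but at most $n/8$ of the indices with $w_i\in K$.
\end{lemma}

\begin{proof}
Let $\mathcal I=\{i:w_i\in K\}$. Put
\[
A_i=\tau^{-1}Dg(w_i),\qquad B_i=\tau^{-1}\sum_ja_{ij}\nabla^2g_j(w_i).
\]
Then $\nabla^2\Gamma(w_i)=A_i^TA_i+B_i$. Let $A$ and $B$ be the block diagonal matrices with these blocks for $i\in\mathcal I$.

Take $\xi=(\xi_i)_{i\in\mathcal I}$ and $t\in[0,1]$. Let $\Xi$ be the direction that moves $w_i$ by $\xi_i$ and $a_i$ by $tA_i\xi_i$ for $i\in\mathcal I$, and fixes all other parameters. Write $y'=D_\theta y[\Xi]$. The chain rule gives
\begin{align*}
\Xi^T\bJ\,\Xi&=\|DF(y)y'\|^2,\\
\Xi^T\bQ\,\Xi&=-\ip{r}{D^2F(y)[y',y']}-\lambda\big(2t|A\xi|^2+\xi^TB\xi\big).
\end{align*}
By $\kappa\le M$ and Lemma~\ref{lem:upper},
\begin{equation}\label{pre}
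\big|2t|A\xi|^2+\xi^TB\xi\big|\le M\big(|\xi|^2+t^2|A\xi|^2\big)+\frac{CM}{\lambda}\max_j\|y_j'\|_{C^1}^2 .
\end{equation}

We remove the last term by imposing moment conditions on $\xi$. By Lemma~\ref{lem:stat}(a),
\[
y_j'=\sum_{i\in\mathcal I}\Psi_j(w_i)\cdot\xi_i,\qquad
\Psi_j(w)=\frac\alpha\tau\big(t\phi_w\nabla g_j(w)+g_j(w)\nabla_w\phi_w\big).
\]
The map $\Psi_j$ takes values in $C^1(X)^p$. It is holomorphic and bounded by $C/\lambda$ on $U$. Let $\mathcal V$ be the space of all $\xi$ with $\sum_iP(w_i)\xi_i=0$ for every polynomial $P$ of degree at most $k$. By Lemma~\ref{lem:cheb}(a),
\[
\|y_j'\|_{C^1}\le C\lambda^{-1}e^{-ck}\sqrt n\,|\xi|\qquad(\xi\in\mathcal V).
\]
Choose $k=\lceil C\log(n/\lambda)\rceil$ so that the last term of \eqref{pre} is at most $|\xi|^2$ on $\mathcal V$. By \eqref{width}, the codimension of $\mathcal V$ is at most $p(k+1)^p\le n/16$.

Let $\xi\in\mathcal V$. Taking $t=0$ in \eqref{pre} gives $|\xi^TB\xi|\le2M|\xi|^2$. Taking $t=1/M$ then gives $|A\xi|^2\le4M^2|\xi|^2$. Therefore
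\[
|\xi^T(A^TA+B)\xi|\le6M^2|\xi|^2\qquad(\xi\in\mathcal V).
\]
By the min-max principle, $A^TA+B$ has at most $n/16$ eigenvalues above $6M^2$ and at most $n/16$ below $-6M^2$. Its diagonal blocks are the matrices $\nabla^2\Gamma(w_i)$.
\end{proof}

The next lemma is the only place in the proof of Theorem~\ref{thm:main} where randomness is used. It says that a set of small volume cannot be mapped onto many offsets by a map whose derivative is moderate there. The covering argument is in the spirit of quantitative Sard theorems \cite{Yomdin}. Let $\mathcal A$ be the set of functions $h$ that are holomorphic near $U$, are real on $K$, and satisfy $\|h\|_U\le C_1\lambda^{-2}$.

\begin{lemma}\label{lem:random}
There is $c_0\in(0,\frac12]$ such that the following holds with probability at least $1-e^{-n}$. Let $\Phi,h\in\mathcal A$, and let $M\le1/\lambda$ be a positive integer. Suppose that for at least $n/4$ indices $i$ there is $w_i\in K$ with
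\[
z_i=w_i-\nabla\Phi(w_i),\qquad\|\nabla^2\Phi(w_i)\|\le6M^2,\qquad|h(w_i)|\le1 .
\]
Then the set $\{w\in K:|h(w)|\le2\}$ has volume at least $(c_0\rho/M^2)^p$.
\end{lemma}

\begin{proof}
Divide $K$ into congruent cubes of diameter $\varepsilon$, with $c\lambda^2\le\varepsilon\le\frac14$. By Cauchy's estimates we can choose $\varepsilon$ so that every member of $\mathcal A$, and its Hessian, varies by at most $\frac14$ on each cube. By Lemma~\ref{lem:cheb}(c), $\mathcal A$ has an $\varepsilon$-net $\mathcal A_0$ in $C^2(K)$ with $\log|\mathcal A_0|\le C\log^{p+1}(1/\lambda)$. By \eqref{width}, there are at most $e^n$ triples $(\Phi_0,h_0,M)$ with $\Phi_0,h_0\in\mathcal A_0$.

Fix such a triple. Call a cube \emph{active} if $\|\nabla^2\Phi_0\|\le7M^2$ and $|h_0|\le\frac32$ on it. Let $E$ be the union of the active cubes. Let $S$ be the closed $\varepsilon$-neighborhood of $(\mathrm{id}-\nabla\Phi_0)(E)$. These sets do not depend on the offsets. On each active cube, $\mathrm{id}-\nabla\Phi_0$ has Lipschitz constant at most $8M^2$. Hence $|S|\le(CM^2)^p|E|$.

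Suppose that $|E|<(c_0\rho/M^2)^p$. Then each $z_i$ lies in $S$ with probability at most $(Cc_0)^p$. The probability that at least $n/4$ offsets lie in $S$ is at most $2^n(Cc_0)^{pn/4}$, which is at most $e^{-2n}$ for small $c_0$. So with probability at least $1-e^{-n}$, every triple whose set $S$ contains $n/4$ offsets has $|E|\ge(c_0\rho/M^2)^p$.

On this event, let $\Phi,h,M$ be as in the statement. Choose $\Phi_0,h_0\in\mathcal A_0$ within $\varepsilon$ of $\Phi,h$. Each of the given points $w_i$ lies in an active cube, so the corresponding $z_i$ lies in $S$. Thus $|E|\ge(c_0\rho/M^2)^p$. Finally, $|h|\le2$ on $E$.
\end{proof}

\begin{lemma}\label{lem:small}
On the event of Lemma~\ref{lem:random}, every zero $\theta\in\Theta_R$ of $\nabla L_\lambda$ satisfies
\[
\sum_j\|g_j\|_K\le Ce^{-cN(\theta)} .
\]
\end{lemma}

\begin{proof}
If $2+\kappa>1/\lambda$, then $N\le1$ and Lemma~\ref{lem:stat}(c) suffices. Otherwise let $M=1+\lfloor\kappa\rfloor$ and fix $j$. By Lemmas~\ref{lem:stat} and~\ref{lem:stiff}, at least $n/2-n/8-n/8$ indices satisfy the hypotheses of Lemma~\ref{lem:random} with $\Phi=\Gamma$ and $h=g_j/s$. Hence $|g_j|\le2s$ on a set of volume at least $m=(c_0\rho/M^2)^p$.

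Apply Lemma~\ref{lem:prop} and sum over $j$. For every $t\ge0$ this gives
\[
\sum_j\|g_j\|_K\le C\big(m^{-Ct}\sqrt\delta+e^{-t}\big).
\]
We have $\log(1/m)\le C\log((2+\kappa)/\rho)$. So $t=cN$, with $c$ small, gives $m^{-Ct}\le\delta^{-1/4}$. It remains to note that $\delta\le2^{-N}$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{The error at a stationary point}

Let $\mathbb P_k$ denote the polynomials of degree at most $k$ on $\R^d$.

\begin{theorem}[Error estimate]\label{thm:main}
Assume \eqref{width}. With probability at least $1-e^{-n}$ over the offsets, the following holds simultaneously for all $f$ with $\|f\|_{L^2}\le R$ and all zeros $\theta\in\Theta_R$ of $\nabla L_\lambda$. Write $u=u(\cdot,\theta)$ and $N=N(\theta)$.
\begin{enumerate}
\item[(i)] If $T=1$, then
\[
\|u-v\|\le\min_{P\in\mathbb P_{\lfloor cN\rfloor}}\|v-P\|+Ce^{-cN}.
\]
\item[(ii)] If $T\ge2$, then
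\[
\min\big(\|u-v\|,\ \|\nabla u\|_{L^2(\Omega)}\big)\le\omega(N).
\]
Here $\omega$ is nonincreasing, tends to $0$ at infinity, and depends only on $\Omega,T,R,f$. If $\Omega=(-1,1)^d$ and $f$ is analytic near $X$, one can take $\omega(N)=Ce^{-cN}$, with constants that also depend on $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:random}, which does not involve $f$.

(i) Here $\Lambda_1=\ip r\cdot$. Let $P$ be the $H^1$ projection of $v$ onto $\mathbb P_k$. By Lemmas~\ref{lem:stat}(b), \ref{lem:small} and~\ref{lem:mono}(b),
\[
\|r\|^2\le\ip r{v-P}+\Lambda_1(P)\le\|r\|\,\|v-P\|+C^{k+1}e^{-cN}.
\]
Take $k=\lfloor c'N\rfloor$, with $c'$ so small that the last term is at most $Ce^{-2c'N}$. Then $\|r\|\le\|v-P\|+Ce^{-c'N}$.

(ii) We first show that $u$ is almost stationary under variations of the independent variable. Let $V$ be a real vector field that is analytic near $X$. By the chain rule,
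\[
\ip r{V\cdot\nabla u}=\sum_j\Lambda_j(V\cdot\nabla y_j).
\]
By Lemmas~\ref{lem:upper} and~\ref{lem:cheb}(a), each $V\cdot\nabla y_j$ is within $Ce^{-ck}$ in $H^1(\Omega)$ of an element of $\mathbb P_k$ of norm at most $C$. Lemma~\ref{lem:mono}(b) therefore bounds the sum by
\[
\sum_j\Big(C^{k+1}\|g_j\|_K^{1/2}\|\Lambda_j\|^{1/2}+Ce^{-ck}\|\Lambda_j\|\Big).
\]
Use the Cauchy-Schwarz inequality and Lemmas~\ref{lem:stat}(c) and~\ref{lem:small}, and take $k=\lfloor c'N\rfloor$. With $\varrho=f+\Delta u-u$, Green's formula gives
\begin{equation}\label{inner}
|\ip r{V\cdot\nabla u}|=\Big|\int_\Omega\varrho\,V\cdot\nabla u-\int_{\partial\Omega}\partial_nu\;V\cdot\nabla u\Big|\le Ce^{-cN}.
\end{equation}
The constants depend on $V$ only through a complex neighborhood of $X$ and a bound for $V$ there.

Suppose that no function $\omega$ exists. Then there is a sequence of networks satisfying \eqref{inner} with $N\to\infty$, along which $\|u-v\|$ and $\|\nabla u\|_{L^2}$ stay bounded away from $0$. By Lemma~\ref{lem:upper} and Montel's theorem, a subsequence converges uniformly near $X$ to a nonconstant analytic function $u\ne v$. For this limit, the left side of \eqref{inner} vanishes for all polynomial $V$. By density, the difference of the two integrals vanishes for all continuous $V$. Hence
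\[
\varrho\,\nabla u=0\ \text{ a.e. in }\Omega,\qquad \partial_nu\,\nabla u=0\ \text{ a.e. on }\partial\Omega .
\]
The normal component of the second identity gives $\partial_nu=0$. Since $\nabla u\ne0$ almost everywhere, the first gives $\varrho=0$. So $u=v$, a contradiction.

Now let $\Omega=(-1,1)^d$ and let $f$ be analytic near $X$. Put $\chi=\prod_l(1-x_l^2)$ and take $V=\chi\varrho\nabla u$ in \eqref{inner}. This gives
\[
\int_\Omega\chi\,\varrho^2|\nabla u|^2\le Ce^{-cN}.
\]
By Markov's inequality, one of the analytic functions $\varrho^2$ and $|\nabla u|^2$ is at most $Ce^{-cN}$ on a quarter of $[-\frac12,\frac12]^d$. By Lemma~\ref{lem:prop}, that function is at most $Ce^{-cN}$ on $X$, with a smaller $c$. If it is $|\nabla u|^2$, we are done.

Otherwise $\varrho$ is small. Let $\chi_k=\prod_{l\ne k}(1-x_l^2)$ and take $V=x_k\chi_ke_k$, where $e_k$ is the $k$-th unit vector. Then \eqref{inner} gives
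\[
\int_{\partial\Omega\cap\{|x_k|=1\}}\chi_k\,(\partial_nu)^2\le Ce^{-cN}.
\]
The function $\partial_nu$ is bounded, and the part of these faces where $\chi_k<t$ has measure at most $Ct^{1/d}$. Hence $\|\partial_nu\|_{L^2(\partial\Omega)}\le Ce^{-cN}$. Finally, by the trace theorem,
\[
\|r\|^2=\int_\Omega\varrho\,r-\int_{\partial\Omega}\partial_nu\;r\le Ce^{-cN}\|r\|.\qedhere
\]
\end{proof}

\begin{remark}
Take $\lambda=\exp(-cn^{1/(d+2)})$, and let $q$, $1/\rho$ and $1/\eta$ be bounded by fixed powers of $n$. For large $n$, every zero that is stable for the step length $\eta$ has $N\ge cn^{1/(d+2)}/\log n$.

In the other direction, fix $\rho$, $f$ and $\varepsilon_0>0$. Consider a zero in $\Theta_R$ with error at least $\varepsilon_0$, and with $\|\nabla u\|_{L^2}\ge\varepsilon_0$ if $T\ge2$. Then $N$ is bounded, so $2+\kappa\ge\delta^{-c}$ with $c$ independent of $\lambda$ and of the widths.
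\end{remark}

\subsection{Gauss-Newton method with backtracking}

We now pass from stationary points to trajectories. The scheme of the proof is that of \cite{Lee}, with a generic trial step as in \cite{MB}. The additional point is that the step length may change forever. We handle this by making the expansion rate exceed the number of available step lengths.

\begin{theorem}[Convergence Theorem]\label{thm:conv}
Assume \eqref{width}. Fix $f$, and fix offsets in the event of Theorem~\ref{thm:main}. For all but countably many $\bar\eta\in(0,1]$, the following holds for Lebesgue almost every $\theta_0$.

Let \eqref{iter} be run with any step lengths from $\{\bar\eta2^{-j}:j\ge0\}$. Suppose that $\theta_k\to\theta^*$ and $\eta:=\liminf_k\eta_k>0$; with backtracking both are automatic, by Lemma~\ref{lem:conv}. Suppose also that $\theta^*$ is a local minimizer of $L_\lambda$, or that $\eta_k$ is eventually constant. Then $\kappa(\theta^*)\le4/\eta^2$. If $\theta^*\in\Theta_R$, the estimates of Theorem~\ref{thm:main} hold for $u(\cdot,\theta^*)$ with
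\[
N=\frac{\log(1/\delta)}{\log\big(6/(\rho\eta^2)\big)} .
\]
\end{theorem}

\begin{proof}
The limit is a zero of $\nabla L_\lambda$, because $\eta>0$. There are countably many values of $\eta$, so we fix one. We treat the two cases separately. In the first, let $\mathcal S=\{\bar\eta,\bar\eta/2,\dots,\eta\}$. In the second, let $\mathcal S=\{\eta\}$. In both, $|\mathcal S|\le1/\eta$ and $\eta_k\in\mathcal S$ for large $k$.

Let $\theta^*$ be a zero with $\kappa(\theta^*)>4/\eta^2$, and in the first case a local minimizer. We use the inner product defined by $\bJ(\theta^*)+\lambda I$. Then
\[
DG_t(\theta^*)=I-t\mathcal H,\qquad\mathcal H=I+(\bJ+\lambda I)^{-1}\bQ,
\]
and $\mathcal H$ is self-adjoint. For $t\in\mathcal S$, the spectral radius of $I-t\mathcal H$ is at least $t\kappa-1\ge3/\eta$. Let $E$ be the span of its eigenvectors with eigenvalues of largest modulus. This space does not depend on $t\in\mathcal S$. Indeed, in the first case $\mathcal H$ is positive semidefinite, so $E$ is its top eigenspace.

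Let $\pi$ be the orthogonal projection onto $E$, and let $\mathcal C=\{\Xi:|\pi\Xi|\ge|\Xi-\pi\Xi|\}$. By continuity of $DG_t$, there is a closed ball $\mathcal B$ around $\theta^*$ with the following property. If $\theta,\theta'\in\mathcal B$, $\theta-\theta'\in\mathcal C$ and $t\in\mathcal S$, then
\[
G_t(\theta)-G_t(\theta')\in\mathcal C,\qquad|\pi(G_t(\theta)-G_t(\theta'))|\ge\frac2\eta\,|\pi(\theta-\theta')| .
\]
Let $\mathcal W_k$ be the set of points of $\mathcal B$ that remain in $\mathcal B$ under some sequence of $k$ steps from $\mathcal S$. Then $\mathcal W=\bigcap_k\mathcal W_k$ is closed. On a translate of $E$, the points that remain in $\mathcal B$ under one given sequence form a set of diameter $O((\eta/2)^k)$. There are at most $\eta^{-k}$ sequences. So $\mathcal W$ meets each translate of $E$ in a null set, and $\mathcal W$ is null by Fubini's theorem.

The interiors of countably many such balls cover all the zeros under consideration. A trajectory that converges to one of these zeros eventually enters one of the corresponding sets $\mathcal W$. There are only countably many finite compositions of the maps $G_t$. It thus suffices to show that each $G_t$ pulls back null sets to null sets.

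The function $\det DG_t(0)$ is a polynomial in $t$ that equals $1$ at $t=0$. Exclude the countably many $\bar\eta$ for which some $\bar\eta2^{-j}$ is a root. Then the analytic function $\det DG_t$ is nonzero almost everywhere, and the inverse function theorem gives the claim.
\end{proof}

Together with Theorem~\ref{thm:main}, this yields \eqref{informal} for $T=1$ when $v$ is analytic near $X$. For $T\ge2$ it yields \eqref{informal} or the constant alternative when $\Omega$ is the cube and $f$ is analytic near $X$.

\section{Examples}\label{sec:ex}

In the first two examples, $\Omega=(-1,1)^d$, $T=1$, $\alpha=\rho=1$ and $\lambda=n^{-A}$ with a fixed $A\ge8$. We write $b=b_2$. The solution $v$ is a cosine polynomial, that is, a finite combination of Neumann eigenfunctions. Up to rescaling the domain, the three test solutions of \cite{HHJ} are of this type. Constants may now depend on $v$, $A$ and the number $\varepsilon$ below.

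\begin{example}[The global minimizer attracts]\label{ex:good}
Let $v$ be any cosine polynomial and let $\varepsilon>0$. With probability tending to $1$ as $n\to\infty$, $L_\lambda$ has a unique global minimizer $\theta^*$, and $\|u(\cdot,\theta^*)-v\|\le\sqrt\lambda$. Moreover, full steps from $\theta_0=\zeta$ satisfy
\[
|\theta_{k+1}-\theta^*|\le n^{-1+\varepsilon}|\theta_k-\theta^*| .
\]
\end{example}

\begin{proof}
Take $K=[-1,1]^p$ and a small $\epsilon>0$. Let $\mathcal D=D_\theta u$, $S=\mathcal D\mathcal D^*+\lambda$ and $|\chi|_S=\|S^{-1/2}\chi\|$. We claim that, with $\gamma=Cn^{(p+1)\epsilon-1/2}$,
\begin{equation}\label{key}
|v|_S\le\gamma,\qquad|\partial_w^\beta\phi_{w_i}|_S\le\gamma\quad(|\beta|\le2),\qquad\text{whenever }|\theta-\zeta|\le n^{-2\epsilon}.
\end{equation}
Let $\psi\in H^1(\Omega)$ and $g(w)=\ip\psi{\phi_w}$. Lemma~\ref{lem:cheb}(b) with $\nu=2\epsilon/(A+1)$ gives
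\[
\|g\|_{U_\nu}\le Cn^\epsilon\big(\|g\|_K+\sqrt{\lambda/n}\,\|\psi\|\big).
\]
Divide $K$ into cubes of side comparable to $n^{-2\epsilon}$. With probability tending to $1$, each contains at least $cn^{1-2p\epsilon}$ offsets. Among the indices whose offsets lie in a given cube, choose the one with the smallest $|g(w_i)|$. Since $\sum_ig(w_i)^2\le|\mathcal D^*\psi|^2$, we get
\[
\|g\|_K\le Cn^{p\epsilon-1/2}|\mathcal D^*\psi|+Cn^{-2\epsilon}\|g\|_{U_\nu}.
\]
For large $n$ these two inequalities give $\|g\|_{U_\nu}\le Cn^{(p+1)\epsilon-1/2}\|S^{1/2}\psi\|$. By Cauchy's estimates, $|\partial^\beta g(w_i)|\le C\|g\|_{U_\nu}$. Since $v$ is entire, Lemma~\ref{lem:mono}(a) gives $|\ip\psi v|\le C\|g\|_{U_\nu}$. Now \eqref{key} follows by duality.

By \eqref{key}, $|D^2_\theta u[\Xi,\Xi']|_S\le C\gamma|\Xi||\Xi'|$. The full step can be written as
\[
G_1(\theta)=\zeta+\mathcal D^*S^{-1}Y,\qquad
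Y=r+\mathcal D(\theta-\zeta)=v+\sum_ia_i\nabla_w\phi_{w_i}\cdot(w_i-z_i).
\]
We have $|\mathcal D^*S^{-1}\chi|\le|\chi|_S$ for every $\chi$, and $|Y|_S\le2\gamma$. For small $\epsilon$ and large $n$ we also have $2\gamma\le n^{-2\epsilon}$. So $G_1$ maps the ball $\mathcal B=\{|\theta-\zeta|\le2\gamma\}$ into itself.

Differentiating $(\bJ+\lambda I)(G_1-\zeta)=\mathcal D^*Y$ in a direction $\dot\theta$ gives
\[
DG_1\dot\theta=\lambda(\bJ+\lambda I)^{-1}\dot{\mathcal D}^*S^{-1}Y+\mathcal D^*S^{-1}D^2_\theta u[\dot\theta,\theta-G_1(\theta)] .
\]
On $\mathcal B$, both terms have norm at most $C\gamma^2|\dot\theta|$. Thus $G_1$ is a contraction of $\mathcal B$ with factor $C\gamma^2\le n^{-1+\varepsilon}$.

Finally, fix $w=z$ and minimize over $(a,b)$. The minimum of $\|r\|^2+\lambda|\theta-\zeta|^2$ is $\lambda|v|_S^2\le\lambda\gamma^2$, with $S$ evaluated at $\zeta$. So every global minimizer lies in $\mathcal B$ and has error at most $\sqrt\lambda$. It is therefore the fixed point of $G_1$.
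\end{proof}

\begin{example}[A spurious minimizer repels]\label{ex:bad}
There are a cosine polynomial $v$ and $\varepsilon_0>0$ with the following property. For all large $n$, almost surely, $L_\lambda$ has a nondegenerate local minimizer $\bar\theta$ with all $w_i\in[-2,2]^p$ and with error at least $\varepsilon_0$.
\end{example}

\begin{proof}
We adapt the construction of \cite{FA}. Let $w_*=(1,0,\dots,0)$ and $\phi_*=\phi_{w_*}=\tanh x_1$. The functions $1$ and $\partial_w^\beta\phi_{w_*}$, $|\beta|\le2$, are linearly independent. Indeed, $1,\sigma,\sigma',\sigma''$ are polynomials of degrees $0,1,2,3$ in $\sigma$, and $\tanh x_1$ is not an algebraic function.

Cosine polynomials are dense in $H^1(\Omega)$. So we can choose $v$ such that $r_*=v-\phi_*$ and $g_*(w)=\ip{r_*}{\phi_w}$ satisfy
\[
\ip{r_*}1=0,\qquad g_*(w_*)=0,\qquad\nabla g_*(w_*)=0,\qquad\nabla^2g_*(w_*)=-4I .
\]
Put $\varepsilon_0=\|r_*\|>0$. Choose $t_0\in(0,1]$ with $g_*(w)\le-|w-w_*|^2$ for $|w-w_*|\le t_0$. Let $\mathcal K$ be the compact set defined by
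\[
|w_i-w_*|\le t_0,\qquad|a_i-1/n|\le1/(2n),\qquad|b|\le1 .
\]
Let $\theta^0$ be its center. On $\mathcal K$,
\begin{equation}\label{well}
L(\theta)-L(\theta^0)=\tfrac12\|u-\phi_*\|^2-\sum_ia_ig_*(w_i)\ge\tfrac12\|u-\phi_*\|^2+\frac1{2n}\sum_i|w_i-w_*|^2 .
\end{equation}

Let $\bar\theta$ minimize $L_\lambda$ on $\mathcal K$. By \eqref{well}, its error is at least $\varepsilon_0$, and $|\bar\theta-\zeta|^2\le|\theta^0-\zeta|^2\le Cn$. Also, the right side of \eqref{well} is at most $C\lambda n$ at $\bar\theta$. Hence $\sum_i|w_i-w_*|\le C\sqrt\lambda\,n^{3/2}$. Since $1$ and $\phi_*$ are independent, it follows that $|b|+|\sum_ia_i-1|\le C\sqrt{\lambda n}$.

The comparison of $|\bar\theta-\zeta|$ with $|\theta^0-\zeta|$ gives $|a|^2\le1/n+C\sum_i|w_i-w_*|$. Therefore
\[
\sum_i\Big(a_i-\frac1n\Big)^2=|a|^2-\frac1n-\frac2n\Big(\sum_ia_i-1\Big)\le C\sqrt\lambda\,n^{3/2}=o(n^{-2}).
\]
So $\bar\theta$ is interior to $\mathcal K$ for large $n$, and it is a local minimizer.

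For fixed $w$, $L_\lambda$ is a strictly convex quadratic function of $(a,b)$. Eliminating these variables leaves a function $\tilde L(w)+\frac\lambda2|w-z|^2$, where $\tilde L$ is smooth and independent of $z$. Its critical points solve $w+\nabla\tilde L(w)/\lambda=z$. By Sard's theorem they are all nondegenerate for almost every $z$.
\end{proof}

The point $\bar\theta$ attracts an open set of starting points under Newton's method, and under gradient descent with small steps. In contrast, Theorem~\ref{thm:main} gives $\kappa(\bar\theta)\ge\lambda^{-c}$ for large $n$, with probability at least $1-e^{-n}$. For the same energy, Example~\ref{ex:good} gives $\kappa(\theta^*)\le n^{-1+\varepsilon}$. So the spurious minimizer survives the regularization, and it is the Gauss-Newton step that rejects it. Since $\kappa(\bar\theta)\le C/\lambda$, the point $\bar\theta$ does attract \eqref{iter} when $\eta\le c\lambda$. The dependence on $\eta$ in \eqref{informal} therefore cannot be removed.

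\begin{remark}
Two other features of Theorem~\ref{thm:main} are also needed.

Without offsets, take $T=1$ and $v=\cos\pi x$ on $(-1,1)$, as in \cite[Example 1]{HHJ}. Then $\ip v1=\ip vx=0$. So $\theta=0$ is a zero with $\bQ=0$ and error $\|v\|$.

With offsets, take $T\ge3$ and $\int_\Omega f=0$. At $\theta=\zeta$, all first and second derivatives of $u$ in $\theta$ are constant in $x$. So $\zeta$ is a zero with $\bQ=0$ and $u=0$. The constant alternative in (ii) thus occurs.
\end{remark}

\begin{remark}
The factor $\kappa$ also separates global from spurious minimizers in the mean-field scaling, for any $\rho$. Let $T=1$, $\alpha=1/n$ and $n\ge1/\delta$. Let $\theta$ be a global minimizer with all $w_i\in K$ and $\alpha\sum_i|a_i|\le R$.

Some neuron has $|a_i|\le R$. Replacing it by $(\pm1,w)$, with $w\in K$, changes $L_\lambda$ by $\mp\alpha g(w)+O(\alpha\delta)$. Hence $\|g\|_K\le C\delta$, and all $|a_i|\le C$. By Lemma~\ref{lem:cheb}(b), $\|\bQ\|\le C_\nu\alpha\delta^{1-\nu}$. So $\kappa(\theta)\le C_\nu\delta^{-\nu}$ for every $\nu\in(0,1)$.
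\end{remark}

\section{Conclusions}\label{sec:concl}

We have shown that stability under the regularized Gauss-Newton iteration forces a network with bounded weights to solve the PDE approximately, up to a constant alternative for deep networks. The result holds at polylogarithmic width, for any depth, and for all stationary points with bounded weights at once. Dropping $\bQ$ from the Hessian is usually viewed as a harmless approximation near a good minimizer. Here it is also what makes the spurious minimizers unstable.

Several questions remain open. We have not shown that backtracking keeps its steps large from every starting point; our estimate bounds the error in terms of the steps that are accepted. The existence of an accurate attracting point was proved for one hidden layer only. The proof uses an analytic activation, exact integration and $\lambda>0$, so it does not cover $\mathrm{ReLU}^k$ networks, quadrature errors or the iteration with the Moore-Penrose inverse. It would also be interesting to know whether a generic right-hand side can replace the random offsets.

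\section*{Appendix}

The first two lemmas are classical. We include proofs because we need the explicit dependence on the parameters. They hold for any cube $K\subset\R^p$ and any product $U$ of Bernstein ellipses around it, with constants depending on $K$ and $U$. In particular, they apply to functions on $X$.

\begin{lemma}\label{lem:cheb}
Let $h$ be holomorphic near $U$, with values in a Banach space.
\begin{enumerate}
\item[(a)] For every $k$ there is a polynomial $P$ of degree at most $k$ with $\|h-P\|_{C^2(K)}\le Ce^{-ck}\|h\|_U$.
\item[(b)] For $\nu\in(0,1)$ there is a complex neighborhood $U_\nu$ of $K$, independent of $h$, with $\|h\|_{U_\nu}\le C_\nu\|h\|_K^{1-\nu}\|h\|_U^\nu$.
\item[(c)] For $\varepsilon\le B/2$, the scalar functions that are real on $K$ and satisfy $\|h\|_U\le B$ have an $\varepsilon$-net in $C^2(K)$ with at most $\exp(C\log^{p+1}(B/\varepsilon))$ elements.
\end{enumerate}
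\end{lemma}

\begin{proof}
Let $e^b>1$ be the parameter of the ellipses. The tensor Chebyshev coefficients of $h$ satisfy
\[
|h_\beta|\le2^p\min\big(\|h\|_K,\ e^{-b|\beta|}\|h\|_U\big).
\]
The $C^2(K)$ norms of the Chebyshev polynomials grow polynomially in the degree, so truncation gives (a). Next, $|h_\beta|\le2^pe^{-\nu b|\beta|}\|h\|_K^{1-\nu}\|h\|_U^\nu$. Summing the series on the ellipses with parameter $e^{\nu b/2}$ gives (b). For (c), truncate at degree $k=\lceil C\log(B/\varepsilon)\rceil$ and round the $O(k^p)$ coefficients to a grid of mesh $c\varepsilon k^{-C}$.
\end{proof}

The next proof is the interpolation argument for propagation of smallness from measurable sets; see \cite{AE}.

\begin{lemma}\label{lem:prop}
Let $h$ be holomorphic near $U$ and real on $K$. Suppose that $|h|\le s$ on a subset of $K$ of volume at least $m$, where $0<m\le\frac12$. Then for every $t\ge0$,
\[
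\|h\|_K\le C\big(m^{-Ct}s+e^{-t}\|h\|_U\big).
\]
\end{lemma}

\begin{proof}
Choose $l>0$ so that $U$ contains the complex $3l$-neighborhood of $K$. Let $K_0\subset K$ be a cube of diameter $l$. Suppose that $|h|\le s$ on a closed set $E_0\subset K_0$ of volume $m_0>0$, and let $w\in K_0$.

By polar coordinates, some ray from $w$ meets $E_0$ in a set of length $m_1\ge cm_0$. This set contains $k+1$ points with mutual distances at least $m_1/(k+1)$. Interpolate $h$ at these points along the ray. The value of the interpolant at $w$ has modulus at most
\[
s\sum_{j=0}^k\frac{(l(k+1)/m_1)^k}{j!\,(k-j)!}\le s\Big(\frac{2el}{m_1}\Big)^k .
\]
By Cauchy's estimates, the remainder is at most $3^{-k}\|h\|_U$. Thus
\begin{equation}\label{local}
\|h\|_{K_0}\le(C/m_0)^ks+3^{-k}\|h\|_U .\tag{A.1}
\end{equation}

Cover $K$ by a fixed finite family of such cubes, any two of which are joined by a chain with overlaps of positive volume. In one cube, \eqref{local} applies with $m_0\ge cm$. It gives a bound of the form $C(m^{-Ck}s+e^{-ck}\|h\|_U)$. Apply \eqref{local} to an overlapping cube, with the overlap as $E_0$ and with degree $\lfloor c'k\rfloor$ for a small $c'$. This gives a bound of the same form there. Finitely many steps reach all of $K$. Finally, take $k=\lceil Ct\rceil$ for $t\ge1$. For $t<1$ the assertion is trivial.
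\end{proof}

\begin{lemma}\label{lem:mono}
Let $\Lambda$ be a bounded linear functional on $H^1(\Omega)$, and let $g(w)=\Lambda(\phi_w)$.
\begin{enumerate}
\item[(a)] If $U'\subset U$ is a complex neighborhood of $0$, then $|\Lambda(x^\beta)|\le C^{|\beta|+1}\|g\|_{U'}$, where $C$ depends on $U'$.
\item[(b)] For $P\in\mathbb P_k$, we have $|\Lambda(P)|\le C^{k+1}\|P\|\,\|g\|_K^{1/2}\|\Lambda\|^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The expansion $\tanh t=\sum_{j\ge0}2t/(t^2+\pi^2(j+\frac12)^2)$ shows that
\[
|\sigma^{(k)}(0)|\ge2(2/\pi)^{k+1}k!\ge2^{-k}k!\qquad\text{for odd }k .
\]
Choose $\beta'\in\{(\beta,0),(\beta,1)\}$ with $|\beta'|$ odd. Then $\partial^{\beta'}g(0)=\sigma^{(|\beta'|)}(0)\Lambda(x^\beta)$, and Cauchy's estimates give (a).

For (b), expand $P$ in Legendre polynomials on a fixed cube inside $\Omega$. This shows that the absolute values of its monomial coefficients sum to at most $C^{k+1}\|P\|$. Now use (a) and Lemma~\ref{lem:cheb}(b) with $\nu=\frac12$.
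\end{proof}

\end{document}
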